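# Exact Mistake Exponents of Distribution-Aware Online Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning curves of the Passive-Aggressive Mahalanobis classifier PAM-II and of its special case AROW. Instances are drawn independently from a compactly supported smooth or ellipsoidal density, and are labeled by a hyperplane that cuts through the data. After $T$ rounds, the number of mistakes of AROW divided by $T^{(1+\sqrt{17})/10}$ converges almost surely to a positive finite limit. This irrational exponent does not depend on the dimension, the density or the regularization parameter. For PAM-II the exponent is an explicit algebraic function of the aggressiveness parameter $C$, and decreases from $1$ to $1/3$. For the first-order algorithm PA-II it is always $2/3$. Hence PAM-II beats AROW by a power of $T$ when $C>1/2$, and beats PA-II when $C>0.2466\ldots$, even on spherical data. The proof rests on a Lyapunov function that couples the weights to the covariance matrix.

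## 1 Introduction

A service that keeps one online classifier per user must decide whether each classifier is worth a covariance matrix. Second-order methods such as AROW [Crammer *et al.*, 2009] and PAM [Nguyen *et al.*, 2011] often make fewer mistakes than the Passive-Aggressive (PA) algorithms [Crammer *et al.*, 2006]. Their loss bounds do not explain this, because the bounds contain quantities that depend on the run itself. Nguyen *et al.* therefore left two questions open. When is PAM decisively better than PA? Which of PAM-II and AROW is the better algorithm?

We answer both questions for independent, noise-free examples with no gap between the classes. For $C>0$, let

$$k=\frac{C}{1+2C},\qquad \lambda=\text{the smaller root of }\ t^2-(1+2C-k)\,t+C,$$

and put

$$\theta(C)=\frac{1-\lambda}{1+k}=\frac{1+C-4C^2+\sqrt{16C^4+8C^3+C^2+2C+1}}{2+6C}.\tag{1}$$

We prove that the number of mistakes of PAM-II, divided by $T^{\theta(C)}$, converges almost surely from every initial state. The limit is positive for all smooth densities when $C>1/4$, and for all $C$ when the density is ellipsoidal. AROW is the case $C=1/2$.

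The exponent comes from a feedback loop. The matrix of PAM records only the examples that cause an update, and these lie in a shrinking band around the current decision boundary. A tilted boundary selects a tilted sample, and the matrix built from that sample slows the correction of the tilt. The number $\lambda$ is the decay rate of this loop. The main difficulty is to show that the loop settles at all, since the weights diverge and the matrix becomes arbitrarily ill-conditioned.

## 2 Related Work

The Second-order Perceptron [Cesa-Bianchi *et al.*, 2005], Confidence-Weighted (CW) learning [Dredze *et al.*, 2008], AROW and PAM all precondition an additive update by a matrix learned from the stream. Relative bounds for AROW appear in [Crammer *et al.*, 2009] and were sharpened in [Orabona *et al.*, 2015]. Bounds for PAM are stated in [Nguyen *et al.*, 2011]. They are upper bounds in terms of the Gram matrix of the examples on which the algorithm updated. We know of no earlier determination of the actual mistake rate of either algorithm on random separable streams.

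For first-order rules on spherical data, learning curves have been computed in statistical physics [Mace and Coolen, 1998]. The Perceptron with a fixed step has error of order $T^{-1/3}$ there, so our baseline for PA-II has the expected exponent. Other learners make only $O(d\log T)$ expected mistakes in dimension $d$ [Haussler *et al.*, 1994]. Our theorem measures how far AROW and PAM-II fall short of that rate.

Analyses of stochastic Newton methods, such as [Bercu *et al.*, 2020], assume a finite risk minimizer with an invertible Hessian. No minimizer exists here. Exponents given by eigenvalues, with random prefactors, are familiar from urn models [Athreya and Karlin, 1968; Janson, 2004]. Our local analysis uses standard stochastic approximation arguments of that kind. The proof that the prefactor is nonzero follows the idea of nonconvergence results such as [Pemantle, 1990].

## 3 Passive-Aggressive Mahalanobis on Separable Streams

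### 3.1 Online Learning

Fix $d\ge2$ and a nonzero $u\in\mathbb R^d$. The instances $x$ are i.i.d., the labels are $y=\operatorname{sign}(u\cdot x)$, and we write $z=yx$. A weight vector $w$ makes a mistake when $w\cdot z\le0$.

**Algorithms.** PAM-II keeps $w$ and a positive definite matrix $A=\Sigma^{-1}$. If $\ell=1-w\cdot z$ is positive, it performs the update

$$v=z^\top A^{-1}z,\qquad \tau=\frac{\ell}{v+1/(2C)},\qquad w^+=w+\tau A^{-1}z,\qquad A^+=A+zz^\top .\tag{2}$$

Otherwise it does nothing. We allow any initial $w_0$ and $A_0\succ0$.

AROW with parameter $r$ updates under the same condition. It adds $\ell\,\Sigma z/(z^\top\Sigma z+r)$ to $w$ and $zz^\top/r$ to $\Sigma^{-1}$. With $A=r\Sigma^{-1}$, this is (2) with $C=1/2$. Thus $r$ affects only $A_0$.

PA-II is (2) with $w_0=0$ and $A$ frozen at the identity.

**Data distributions.** We treat two classes of densities $f$ for $x$.

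- *Smooth:* $f$ is three times continuously differentiable, has compact support, and does not vanish identically on $u^\perp$.
- *Ellipsoidal:* $f(x)=f_0(x^\top Qx)$, where $Q\succ0$ and $f_0$ is Lipschitz on $[0,1]$ and zero beyond. Examples are the uniform law on a centered ellipsoid and a centered Gaussian truncated along one of its level sets.

Update (2) commutes with invertible linear changes of coordinates, provided that the initial state is transformed too. We choose coordinates $z=(m,\zeta)\in(0,\infty)\times\mathbb R^{d-1}$, with $m$ proportional to $u\cdot z$, in which the law $dm\,\mu_m(d\zeta)$ of $z$ has the following properties.

- **(R1)** The vector $z$ is bounded and has a bounded density. The boundary slice $\nu=\mu_0$ is a probability measure with mean zero and identity covariance.
- **(R2)** $\|\mu_m-\nu\|_{\rm TV}=O(m)$.
- **(R3)** $\int\zeta\,d\mu_m=O(m^3)$. For ellipsoidal data this integral is zero.

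For ellipsoidal data it suffices to whiten, rotate and rescale. For smooth data, the density of $z$ is the restriction to $m>0$ of the even function $f(z)+f(-z)$. The mass of a slice is therefore even in $m$, and its first moment is odd. Subtracting a suitable multiple of $m$ from each coordinate of $\zeta$ cancels the linear term of the first moment, which gives (R3). Rescaling $m$ and whitening $\zeta$ gives (R1). Property (R2) holds because the density is Lipschitz with compact support.

**Conventions.** We index the state by the number $n$ of updates. Given the first $n$ updates, the next update example $z_n$ has the law of $z$ conditioned on $w_n\cdot z<1$. We write $\mathbb E_n$ and $\Pr_n$ for conditioning on the first $n$ updates, and $\Delta$ for the change in one update. The subscript $n$ is often omitted.

The letters $c,c'$ denote positive deterministic constants that may change from line to line. They depend on the distribution, on $C$ and on the initial state. The symbol $\asymp$ means equality up to such constants.

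We use two standard facts.

- **(M1)** A martingale converges almost surely on the event that its conditional variances are summable. By Kronecker's lemma, it is $o(n^t)$ for every $t>1/2$ on the event that they are bounded.
- **(M2)** [Robbins and Siegmund, 1971] Suppose that nonnegative adapted sequences satisfy $\mathbb E_n\Phi_{n+1}\le(1+b_n)\Phi_n+b_n'-b_n''$, and that $\sum(b_n+b_n')<\infty$ almost surely. Then almost surely $\Phi_n$ converges and $\sum b_n''<\infty$.

### 3.2 The Margin Band

Write $w=(\rho,a)$, so that $w\cdot z=\rho m+a\cdot\zeta$. The classifier is perfect when $\rho>0$ and $a=0$. With $\rho_\pm=\max(\pm\rho,0)$, define

$$L=1+|a|+\rho_-,\qquad \varepsilon=\frac{L}{L+\rho_+},\qquad p(w)=\Pr(w\cdot z<1),\qquad R(w)=\mathbb E(1-w\cdot z)_+^2 .$$

**Lemma 1 (Size of the Band).** *For every $w$, an update example satisfies $\ell\le c'L$ and $m\le c'\varepsilon$. Given an update, with probability at least $c$ we have*

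$$\ell\ge cL,\qquad m\ge c\varepsilon,\qquad |\zeta|\ge c.\tag{3}$$

*Moreover, $p\asymp\varepsilon$ and $R\asymp L^2\varepsilon$.*

*Proof.* Since $z$ is bounded, $\ell\le c'L$. An update requires $\rho_+m\le c'L$, and $m$ is bounded, so $m\le c'\varepsilon$. Hence $p\le c'\varepsilon$.

By (R1), there is $c_1\in(0,1)$ with $\nu(b\cdot\zeta\le-c_1)\ge c_1$ for every unit vector $b$. Take $b=a/|a|$, or any unit vector if $a=0$. For small $c_2$, (R2) shows that the event

$$\{c_2\varepsilon/2\le m\le c_2\varepsilon,\ \ b\cdot\zeta\le-c_1\}$$

has probability at least $c\varepsilon$. On this event $\ell\ge1+c_1|a|-\rho m$. If $\rho\ge0$, this is at least $(c_1-c_2)L$. If $\rho<0$, then $\varepsilon=1$ and it is at least $1+c_1|a|+c_2\rho_-/2$. All the lower bounds follow. ∎

Now suppose that $\varepsilon\le1/2$. Then $\rho\ge L=1+|a|$ and $\varepsilon\asymp L/\rho$. Put $s=\rho m$ and $h=(1-a\cdot\zeta)_+$, so that $\ell=h-s$ on an update. The law of $(s,\zeta)$, restricted to updates and multiplied by $\rho$, is

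$$\mathbf 1\{0<s<h\}\,ds\,\mu_{s/\rho}(d\zeta).\tag{4}$$

Let $\mathbb E^a$ refer to the probability law obtained by replacing $\mu_{s/\rho}$ with $\nu$ and normalizing. Define

$$Z=\int h\,d\nu,\qquad F(a)=\int h^3d\nu,\qquad g=\nabla\log F(a),\qquad \sigma=\frac{F}{3Z}.$$

As in Lemma 1, $Z\asymp L$ and $F\asymp L^3$. Also $|g|\le c'/L$ and $\|\nabla^2F\|\le c'L$. The function $F$ is convex, with $F(0)=1$, $\nabla F(0)=0$ and $\nabla^2F(0)=6I$. Thus $F\ge1$, and $g$ vanishes only at $a=0$.

**Lemma 2 (Thin Band).** *Let $\varepsilon\le1/2$. Given an update, the law of $(s,\zeta)$ is within $c'\varepsilon$ of the law $\mathbb E^a$ in total variation, and the second-moment matrix of $(s/L,\zeta)$ is at least $cI$. Furthermore,*

$$\mathbb E^as^2=2\,\mathbb E^a[\ell s]=\sigma,\qquad \mathbb E^a[\ell\zeta]=\mathbb E^a[s\zeta]=-\sigma g/2.\tag{5}$$

*Proof.* By (R2), replacing $\mu_{s/\rho}$ with $\nu$ changes (4) by at most $c'L^2/\rho$. The resulting mass is $Z\asymp L$, which gives the first claim. By (R1) and $p\asymp L/\rho$, the conditional density of $(s/L,\zeta)$ is uniformly bounded and has uniformly bounded support. This gives the second claim. For (5), integrate over $s\in(0,h)$ and use $\nabla F=-3\int h^2\zeta\,d\nu$. ∎

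### 3.3 Convergence of the Risk

Let $\delta_n=|A_n^{-1}z_n|$. Note that $v_n\le c'\delta_n$ and that both sequences are bounded.

**Lemma 3 (Summable Steps).** *The sum $\sum\delta_n^2$, and the sum $\sum v_n^q$ for each $q>1$, are bounded by deterministic constants.*

*Proof.* The Sherman–Morrison formula gives $\operatorname{tr}A_n^{-1}-\operatorname{tr}A_{n+1}^{-1}=\delta_n^2/(1+v_n)$. Summing proves the first claim.

Take any $N$ indices with $v_n>1/t$, where $t\ge1$, and add only their matrices $z_nz_n^\top$ to $A_0$, in order. The matrix to which $z_nz_n^\top$ is added is at most $A_n$, so each addition multiplies the determinant by at least $1+1/t$. Hence $(1+1/t)^N\le(1+c'N)^d$, and $N=O(t\log 2t)$. Summing over dyadic $t$ proves the second claim. ∎

**Lemma 4 (Vanishing Risk).** *Write $R_n=R(w_n)$. Almost surely, $R_n\to0$, $\sup_{j\le n}R_n/R_j$ is bounded in $n$, and $\sum\varepsilon_n\mathbb E_nv_n<\infty$.*

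*Proof.* We have $\nabla R=-2\mathbb E[(1-w\cdot z)_+z]$ and $\nabla^2R=2\mathbb E[zz^\top\mathbf 1\{w\cdot z<1\}]$. Lemma 1 gives

$$|\nabla\log R|\le c'/L,\qquad \|\nabla^2\log R\|\le c'/L^2.$$

Also $|\Delta w|\le c'L\delta$, $\tau=2C\ell(1+O(\delta))$, and $L$ is Lipschitz in $w$. Since $\delta_n\to0$, for large $n$ we obtain

$$\Delta\log R=2C\ell\,(\nabla\log R)^\top A^{-1}z+O(\delta^2).$$

The first term is always $O(\delta)$. Because $\nabla\log R=-2\mathbb E_n[\ell z]/\mathbb E_n\ell^2$, its conditional mean is $-D_n$, where

$$D_n=4C\,\frac{\mathbb E_n[\ell z]^\top A^{-1}\mathbb E_n[\ell z]}{\mathbb E_n\ell^2}\in[0,c'].$$

Put $H_n=\sum_{j<n}D_j$. By Lemma 3 and (M1),

$$\log R_n+H_n\ \text{ converges almost surely to a finite limit.}\tag{6}$$

Since $H_n$ is nondecreasing, this proves the second claim.

We next bound $|\mathbb E_n[\ell z]|$ from below. Its first coordinate is at least $cL\varepsilon$ by (3). In addition, the vector $\bar w=(\rho_-,-a)$ has norm at most $L$ and satisfies $\bar w\cdot z\ge\ell-1$. Therefore

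$$L\,|\mathbb E_n[\ell z]|\ge\mathbb E_n[\ell(\ell-1)]\ge cL^2-c'L.$$

Use this bound when $L$ exceeds a large constant. Otherwise use the first coordinate, together with $\varepsilon\ge cR$. In both cases $|\mathbb E_n[\ell z]|\ge cL\min(1,R)$. As $A_n\preceq c'nI$, we get $D_n\ge c\min(1,R_n^2)/n$. If $H_n$ were bounded, (6) would keep $R_n$ away from zero, and $\sum D_n$ would diverge. So $H_n\to\infty$ and $R_n\to0$.

Finally, let $P=A_{11}$. The Cauchy–Schwarz inequality gives

$$D_n\ge\frac{4C(\mathbb E_n[\ell m])^2}{P_n\,\mathbb E_n\ell^2}\ge \frac{c\varepsilon_n^2}{P_n}.$$

Hence $\Delta\log P\le m^2/P\le c_3D_n$ for a constant $c_3$, and $P_n\le P_0e^{c_3H_n}$. We combine this with $\varepsilon_n^2\le c'P_nD_n$, with $\varepsilon_n\le c'R_n$ and with (6). For $q=c_3+3$ and an almost surely finite $K$, the result is

$$\varepsilon_n^{q}\le K D_ne^{-H_n}.$$

The right side is summable because $D_n$ is bounded. For the conjugate exponent $q'$, Lemma 3 and Jensen's inequality give $\sum(\mathbb E_nv_n)^{q'}<\infty$ almost surely. Hölder's inequality proves the last claim. ∎

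In particular, $\varepsilon_n\to0$ and $\rho_n\to\infty$.

### 3.4 Covariance Matrix Dynamics

Write the matrix in the form

$$A=\begin{pmatrix}P&P\kappa^\top\\ P\kappa&S+P\kappa\kappa^\top\end{pmatrix},\qquad \eta=\kappa/\rho,\qquad \tilde\zeta=\zeta-m\kappa=\zeta-s\eta .$$

Here $\kappa$ is the regression coefficient of $\zeta$ on $m$ among the recorded examples. Block inversion gives

$$A^{-1}z=\Big(\frac mP-\kappa^\top S^{-1}\tilde\zeta,\ S^{-1}\tilde\zeta\Big),\qquad v=\frac{m^2}P+\tilde\zeta^\top S^{-1}\tilde\zeta,\tag{7}$$

and an update has the effect

$$\Delta P=m^2,\qquad \Delta\kappa=\frac{m\tilde\zeta}{P+m^2},\qquad \Delta S=\frac{P}{P+m^2}\,\tilde\zeta\tilde\zeta^\top .\tag{8}$$

Our Lyapunov function is

$$\Phi=\log F(a)+C\chi,\qquad \chi=P\kappa^\top S^{-1}\kappa=A_{11}(A^{-1})_{11}-1 .$$

Both terms are nonnegative. The first measures the tilt of the weights and the second the tilt of the matrix.

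**Lemma 5 (Global Stability).** *Almost surely, $a_n\to0$, $\eta_n\to0$, and $\alpha_n=\rho_n^2P_n/n$ has a positive lower limit.*

*Proof.* Consider a step with $\varepsilon\le1/2$. We have $\Delta a=\tau S^{-1}\tilde\zeta$ and $|\Delta a|\le c'L\delta$. The inequality $\Delta\log F\le\Delta F/F$ and the bounds on $F$ give

$$\Delta\log F\le2C\ell\,g^\top S^{-1}\tilde\zeta+c'\delta^2.$$

By the Sherman–Morrison formula,

$$1+\chi^+=\Big(1+\frac{m^2}P\Big)\Big(1+\chi-\frac{P\,(A^{-1}z)_1^2}{1+v}\Big).$$

Here $m^2/P\le v$ and $P(A^{-1}z)_1^2\le(1+\chi)v$. Expanding with (7) yields

$$\Delta\chi\le\eta^\top S^{-1}(2s\zeta-s^2\eta)-P(\kappa^\top S^{-1}\tilde\zeta)^2+(1+\chi)v^2.$$

Therefore

$$\mathbb E_n\Delta\Phi\le C\,g^\top S^{-1}J_1+C\,\eta^\top S^{-1}J_2-CP\,\mathbb E_n(\kappa^\top S^{-1}\tilde\zeta)^2+c'(1+\Phi)\mathbb E_n\delta^2,\tag{9}$$

where

$$J_1=\mathbb E_n[2\ell\zeta-2\ell s\,\eta],\qquad J_2=\mathbb E_n[2s\zeta-s^2\eta].$$

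The key point is that, by (5), *both* vectors equal $-\sigma(g+\eta)$ when $\mathbb E_n$ is replaced with $\mathbb E^a$. By Lemma 2, the replacement changes each of them by a vector of norm $O(\varepsilon L)$ plus an $O(\varepsilon L^2)$ multiple of $\eta$. Since $|g|\le c'/L$, the first two terms of (9) sum to at most

$$-C\sigma\,(g+\eta)^\top S^{-1}(g+\eta)+c'\varepsilon\big(\|S^{-1}\|+L^2\eta^\top S^{-1}\eta\big).$$

Lemma 2 also gives $\mathbb E_n\tilde\zeta\tilde\zeta^\top\succeq c(I+L^2\eta\eta^\top)$. By (7), the last bracket is therefore at most $c'\mathbb E_nv$. Since $S\preceq c'nI$, the same inequality gives

$$P\,\mathbb E_n(\kappa^\top S^{-1}\tilde\zeta)^2\ge cP|S^{-1}\kappa|^2\ge c\chi/n.$$

Using $\sigma\ge c$, we arrive at

$$\mathbb E_n\Delta\Phi\le-\frac cn\big(|g+\eta|^2+\chi\big)+c'\varepsilon\,\mathbb E_nv+c'(1+\Phi)\mathbb E_n\delta^2.\tag{10}$$

The coefficients of the error terms are summable by Lemmas 3 and 4. On the finitely many steps with $\varepsilon>1/2$, take $\mathbb E_n\Phi_{n+1}$ itself as the additive error. By (M2), $\Phi_n$ converges and the tail of $\sum(|g+\eta|^2+\chi)/n$ is finite.

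It follows that $a_n$ and $L_n$ are bounded. By Lemmas 1 and 4, there is an almost surely finite $K$ with $\varepsilon_j\ge1/(K\rho_n)$ for all $j\le n$ and all large $n$. By (3) and (M1), a positive fraction of the indices $j<n$ have $m_j\ge c\varepsilon_j$. Since $P_n\ge\sum_{j<n}m_j^2$, we obtain $\liminf\alpha_n>0$.

Now $\chi=n\alpha\,\eta^\top S^{-1}\eta\ge c\alpha|\eta|^2$, so $\sum(|g|^2+\chi)/n<\infty$. Along some subsequence, therefore, $g\to0$ and $\chi\to0$. Since $a_n$ is bounded, $a\to0$ along this subsequence, and the limit of $\Phi_n$ is zero. Hence $a_n$, $\chi_n$ and $\eta_n$ all tend to zero. ∎

We turn to rates. In the rest of this subsection, the constants in $O(\cdot)$ may depend on the sample path.

**Lemma 6 (Linear Recursions).** *Let $B$ be a diagonalizable matrix with positive eigenvalues, and let $b>0$. Let $\xi_n$ be martingale differences whose conditional variances are almost surely bounded. Almost surely on the event that*

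$$\Delta x_n=\frac1n\big[-Bx_n+o(|x_n|)+O(n^{-b})+\xi_n\big],$$

*we have $x_n=O(n^{-t})$ whenever $0<t<\min\{\lambda_{\min}(B),\,b,\,1/2\}$.*

*Proof.* The series $\sum n^{t-1}\xi_n$ converges by (M1). Summation by parts gives $\sum_{j\ge n}\xi_j/j=o(n^{-t})$. Add this tail to $x_n$ and call the result $\tilde x_n$. In a norm that makes an eigenbasis of $B$ orthonormal,

$$|\tilde x_{n+1}|\le(1-t'/n)|\tilde x_n|+O(n^{-1-t})$$

for some $t'>t$ and all large $n$. Induction gives $\tilde x_n=O(n^{-t})$. ∎

Let $\lambda<\lambda'$ be the roots of the quadratic that defines $\lambda$. Its values at $0$, $1/2$ and $2k$ are $C$, $-(1-2k)/4$ and $6k^2-C$. The last is negative because $(1+2C)^2\ge8C$. Hence

$$0<\lambda<\tfrac12<\lambda',\qquad \lambda<2k<1.\tag{11}$$

**Lemma 7 (Rates).** *Almost surely, $n^{-k}\rho_n\to\rho_\infty\in(0,\infty)$ and $n^\lambda a_n\to W\in\mathbb R^{d-1}$.*

*Proof.* Put $X=(a,\eta)$ and $\gamma=|X|+1/\rho+1/n$, so that $\gamma_n\to0$. The one-step estimates below hold for large $n$, uniformly over the next update example. At the finitely many steps where the current state does not guarantee that an increment is defined, we set its martingale part to zero.

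*Step 1: moments.* The variables $s$, $\ell$ and $\tilde\zeta$ are bounded, and Lemma 2 gives

$$\mathbb E_ns^2=\tfrac13+O(\gamma),\qquad \mathbb E_n[\ell s]=\tfrac16+O(\gamma),\qquad \mathbb E_n\tilde\zeta\tilde\zeta^\top=I+O(\gamma).\tag{12}$$

We need the cross moments more precisely. Let $\beta=\rho^{-3}$ for smooth data and $\beta=0$ for ellipsoidal data. Then

$$\mathbb E_n[\ell\zeta]=-a+O(\gamma|a|+\beta),\qquad \mathbb E_n[s\zeta]=-a+O(\gamma|a|+\beta).\tag{13}$$

To see this, integrate $\ell\zeta$ and $s\zeta$ against (4), whose mass is $1+O(\gamma)$. At $a=0$, both integrals are $O(\beta)$ by (R3). On passing from $0$ to $a$, the first integrand changes by $O(|a|)$, and the second changes only where $|s-1|=O(|a|)$. By (R2), we may replace $\mu_{s/\rho}$ with $\nu$ in these changes at a cost of $O(|a|/\rho)$. Each change then equals $\frac12\int(h^2-1)\zeta\,d\nu=-a+O(|a|^2)$.

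*Step 2: increments.* By Lemma 5, $m^2/P=s^2/(n\alpha)=O(1/n)$. So (8), (12) and (M1) give $S_n/n\to I$, and then $v=O(1/n)$. From (7) and (8),

$$\frac{\Delta\rho}{\rho}=\frac{\tau s}{n\alpha}-\eta\cdot\Delta a,\qquad \eta^+=\frac{\rho}{\rho^+}\Big(\eta+\frac{s\tilde\zeta}{n\alpha+s^2}\Big).$$

Consequently,

$$\begin{aligned}
n\,\Delta a&=2C\ell\,(S/n)^{-1}\tilde\zeta+O(1/n), & n\,\Delta\log\rho&=2C\ell s/\alpha+O(\gamma),\\
n\,\Delta\eta&=s\tilde\zeta/\alpha-\eta\,n\Delta\log\rho+O(1/n), & n\,\Delta\log P&=s^2/\alpha+O(1/n).
\end{aligned}\tag{14}$$

*Step 3: the scale.* Let $\alpha_*=(1+2C)/3$ and $\omega_n=\log(\alpha_n/\alpha_*)$, which is bounded below for large $n$. By (12) and (14),

$$n\,\mathbb E_n\Delta\omega=e^{-\omega}-1+O(\gamma),\qquad n\,\mathbb E_n\Delta\log\rho=\frac{C}{3\alpha}+O(\gamma).\tag{15}$$

The martingale parts of both sequences converge by (M1). After its martingale tail is removed, $\omega_n$ takes steps of size $O(1/n)$. Outside any fixed neighborhood of zero, it eventually moves toward zero by at least a constant times $1/n$. Thus $\omega_n\to0$. Since $C/(3\alpha_*)=k$, we get $\rho_n=n^{k+o(1)}$.

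*Step 4: the tilt.* Put $\bar\gamma=\gamma+|\omega|+\|S/n-I\|$, which tends to zero. Equations (12)–(14) and the identity $1/(3\alpha_*)=1-2k$ give

$$n\,\mathbb E_n\Delta X=-\begin{pmatrix}2C&C/3\\ 3(1-2k)&1-k\end{pmatrix}X+O\big(\bar\gamma|X|+\beta+1/n\big),\tag{16}$$

where the matrix acts on the pair $(a,\eta)$. Its trace is $1+2C-k$ and its determinant is $C$. Its eigenvalues are therefore $\lambda$ and $\lambda'$.

We have $\beta_n=O(n^{-2k})$. So Lemma 6 and (11) give $X_n=O(n^{-t})$ for every $t<\lambda$, and hence $\gamma_n=O(n^{-c})$. Apply Lemma 6 with $B=I$ to $\omega_n$ and to $S_n/n-I$. This gives $\bar\gamma_n=O(n^{-c})$. By (15), $\log\rho_n-k\log n$ converges, which proves the first claim.

Both eigenvectors in (16) have a nonzero first entry, which we normalize to $1$. Let $\psi,\psi'\in\mathbb R^{d-1}$ be the corresponding coordinates of $X$, so that $a=\psi+\psi'$. Then

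$$\psi_{n+1}=\Big(1-\frac\lambda n\Big)\psi_n+\frac{\xi_n+e_n}{n},\qquad e_n=O\big(n^{-c}|X_n|+\beta_n+1/n\big),\tag{17}$$

where the $\xi_n$ are martingale differences with bounded conditional variances. The same holds for $\psi'$ with $\lambda'$ in place of $\lambda$.

Here $e_n=O(n^{-b})$ for some $b>\lambda$, so Lemma 6 gives $\psi_n'=o(n^{-\lambda})$. Let $\pi_n=\prod_{1\le j<n}(1-\lambda/j)$, which is asymptotic to a positive multiple of $n^{-\lambda}$. The increments of $\psi_n/\pi_n$ are $(\xi_n+e_n)/(n\pi_{n+1})$. Their series converges, because $\lambda<1/2$ and $b>\lambda$. Hence $n^\lambda a_n$ converges. ∎

**Lemma 8 (Nonzero Limit).** *If $C>1/4$, or if the data are ellipsoidal, then $W\ne0$ almost surely.*

*Proof.* The condition $C>1/4$ is equivalent to $3k>1/2$. In both cases, therefore, $\beta_n=O(n^{-1/2-c})$. On the event $\mathcal E=\{W=0\}$, equation (17) gives

$$\psi_n=-\pi_n\sum_{j\ge n}\frac{\xi_j+e_j}{j\pi_{j+1}}.\tag{18}$$

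By (M1) and summation by parts, the terms $\xi_j$ contribute $O(n^{-t})$ to (18) for every $t<1/2$.

Suppose that $X_n=O(n^{-t})$ on $\mathcal E$ for some $t\in[\lambda,1/2)$. This is true for $t=\lambda$. Apply (18) to $\psi$ and Lemma 6 to $\psi'$. They give $X_n=O(n^{-t'})$ for every $t'<\min(t+c,1/2)$. After finitely many repetitions, the bound holds for every exponent below $1/2$. Hence $e_n=O(n^{-1/2-c})$ on $\mathcal E$. With

$$N_n=\sqrt n\,\pi_n\sum_{j\ge n}\frac{\xi_j}{j\pi_{j+1}},$$

we conclude that

$$\sqrt n\,\psi_n+N_n\to0\quad\text{almost surely on }\mathcal E.\tag{19}$$

We show that the future noise cannot cancel $\psi_n$ this accurately. Write $\psi=b_1a+b_2\eta$, where $(b_1,b_2)\ne0$. By (13) and (14),

$$\xi_n=\big(2Cb_1(1-s)+b_2s/\alpha_*\big)\zeta+o(1).$$

The conditional law of $(s,\zeta)$ tends to $\mathrm{Unif}[0,1]\otimes\nu$. So $\mathbb E_n|\xi_n|^2$ tends to a deterministic $\sigma_*^2>0$.

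Set $\xi_n$ to zero whenever its conditional essential supremum exceeds a large deterministic constant. Almost surely this changes finitely many terms, so (19) still holds. Now $\mathbb E_nN_n=0$, and $\mathbb E_n|N_n|^4\le c'$ by Burkholder's inequality. By bounded convergence, $\mathbb E_n|N_n|^2\to\sigma_*^2/(1-2\lambda)$ in probability.

Since $\psi_n$ is determined by the first $n$ updates, the Paley–Zygmund inequality applies to $|\sqrt n\psi_n+N_n|^2$. For small $c$, the events $\mathcal B_n=\{|\sqrt n\psi_n+N_n|\ge c\}$ satisfy $\Pr_n(\mathcal B_n)\ge c$ with probability tending to one. Also $\Pr_n(\mathcal E)\to\mathbf 1_{\mathcal E}$ in $L^1$. Therefore

$$\Pr(\mathcal E\cap\mathcal B_n)=\mathbb E\big[\Pr\nolimits_n(\mathcal E)\Pr\nolimits_n(\mathcal B_n)\big]+o(1)\ge c\Pr(\mathcal E)-o(1).$$

The left side tends to zero by (19). Hence $\Pr(\mathcal E)=0$. ∎

### 3.5 Error Analysis

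Let $M_T$ and $U_T$ count the mistakes and updates in the first $T$ rounds. Let $\mathrm{err}_T$ be the probability that the classifier held after round $T$ errs on a fresh example. Throughout, the data are smooth or ellipsoidal.

**Theorem 1 (PAM-II Mistake Law).** *Let $C>0$, let $\theta=\theta(C)$ be given by (1), and start PAM-II from any state. There are finite random variables $\Xi\ge0$ and $\Upsilon>0$ such that, almost surely,*

$$\frac{M_T}{T^{\theta}}\to\Xi,\qquad T^{1-\theta}\,\mathrm{err}_T\to\theta\,\Xi,\qquad \frac{U_T}{T^{(1+2C)/(1+3C)}}\to\Upsilon .$$

*If $C>1/4$, or if the data are ellipsoidal, then $\Xi>0$ almost surely.*

*Proof.* The mass of (4) tends to one, so $p(w_n)\sim1/(\rho_\infty n^k)$ by Lemma 7. Given the sequence of update examples, the waiting times between updates are independent geometric variables with means $1/p(w_n)$. Their variances are $O(n^{2k})$. By Kolmogorov's strong law, the $n$th update occurs in a round

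$$T_n\sim\frac{\rho_\infty n^{1+k}}{1+k}.$$

Inverting this relation gives the claim on $U_T$, with $\Upsilon=((1+k)/\rho_\infty)^{1/(1+k)}$.

Every mistake is an update, and an update is a mistake when $s\le-a\cdot\zeta$. Define the norm

$$\varphi(a)=\int(a\cdot\zeta)_-\,d\nu=\tfrac12\int|a\cdot\zeta|\,d\nu .$$

By (R2), the measure (4) gives mistakes the mass $\varphi(a)+O(|a|^2/\rho)$. Hence $n^\lambda\Pr_n(\text{mistake})\to\varphi(W)$. Since $1-\lambda>1/2$, (M1) gives

$$\frac{M_{T_n}}{n^{1-\lambda}}\to\frac{\varphi(W)}{1-\lambda}.$$

Taking $n=U_T$ proves the first claim, with $\Xi=\varphi(W)\Upsilon^{1-\lambda}/(1-\lambda)$. The second follows from $\mathrm{err}_T=p(w_n)\Pr_n(\text{mistake})$ and $p(w_n)\sim n/((1+k)T)$. Positivity is Lemma 8. ∎

For $C=1/2$ we have $k=1/4$ and $\lambda=(7-\sqrt{17})/8$, which gives the following.

**Corollary 1 (AROW Mistake Law).** *For AROW with any $r>0$, both $M_T/T^{(1+\sqrt{17})/10}$ and $U_T/T^{4/5}$ converge almost surely to positive finite limits.*

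**Theorem 2 (PA-II Baseline).** *For PA-II with any $C>0$, almost surely*

$$0<\liminf_{T\to\infty}\frac{M_T}{T^{2/3}}\le\limsup_{T\to\infty}\frac{U_T}{T^{2/3}}<\infty .$$

*Proof.* In our coordinates, PA-II is (2) with a constant matrix $A$. So Lemmas 1 and 2 and equation (7) apply, and $\tau\asymp\ell$. We have

$$\Delta(w^\top Aw)=2\tau(1-\ell)+\tau^2v\le\tau(2-\ell)\le c'-c\ell^2.$$

Summing gives

$$|w_n|^2+\sum_{j<n}\ell_j^2\le c'n.\tag{20}$$

By (3), (20) and (M1), the indices with $L_j>B$ have upper density at most $c'/B^2$, for any fixed $B$.

Let $\hat\rho=\rho+\kappa\cdot a$. It starts at zero, and $\Delta\hat\rho=\tau m/P\ge0$ by (7). On the event (3), $\Delta\hat\rho\ge cL\varepsilon\ge c/(1+\hat\rho)$. So $(1+\hat\rho)^2$ increases by a constant on a positive fraction of the steps, and eventually $\hat\rho_n\ge c\sqrt n$. For large $j$ with $L_j\le B$, it follows that $\varepsilon_j\le c'B/\sqrt j$. On the other hand, (20) gives $\varepsilon_j\ge c/\sqrt j$ for all $j\ge1$.

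Taking $B$ large, we obtain $\sum_{j<n}1/p(w_j)\asymp n^{3/2}$ for large $n$. As in Theorem 1, $T_n\asymp n^{3/2}$, and so $U_T\asymp T^{2/3}$.

It remains to show that a positive fraction of the updates are mistakes. If $j$ is large, $L_j\le B$ and (3) holds, then $|\tilde\zeta|\ge c$, and hence $|\Delta a|\ge c$. One of $|a_j|$ and $|a_{j+1}|$ is then at least $c/2$. The indices with $|a_j|\ge c/2$ therefore have a positive lower density that does not depend on $B$. For large $B$, the indices that also satisfy $L_j\le B$ still have positive lower density. At these indices, Lemma 2 gives

$$\Pr\nolimits_j(\text{mistake})=\varphi(a_j)/Z+O(\varepsilon_j)\ge c/B-o(1).$$

Fact (M1) completes the proof. ∎

## 4 Performance Comparison

Table 1 lists the exponents given by the theorems. The exponent of the cumulative error rate $M_T/T$ is the mistake exponent minus one.

Table 1: Growth exponents in $T$. For $C\le1/4$, the mistake exponent is exact on ellipsoidal data and an upper bound on other smooth data.

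| Algorithm | Mistakes | Updates |
|---|---|---|
| PA-II, any $C$ | $2/3$ | $2/3$ |
| PAM-II, $C=0.1$ | $\approx0.832$ | $12/13$ |
| PAM-II, $C=1/4$ | $(2+\sqrt7)/7\approx0.664$ | $6/7$ |
| AROW, any $r$ | $(1+\sqrt{17})/10\approx0.512$ | $4/5$ |
| PAM-II, $C=1$ | $(\sqrt7-1)/4\approx0.411$ | $3/4$ |
| PAM-II, $C=2$ | $\approx0.367$ | $5/7$ |
| PAM-II, limit as $C\to\infty$ | $1/3$ | $2/3$ |

The function $\theta$ is strictly decreasing. Indeed, $k$ increases with $C$. At $t=\lambda$, the defining quadratic decreases in $t$, and its derivative in $C$ is $1-(2-dk/dC)\lambda>0$. So $\lambda$ increases with $C$ as well.

### 4.1 PAM-II versus PA-II

Substituting $\lambda=(1-2k)/3$ into the quadratic shows that $\theta(C)=2/3$ at $C_0=0.2466\ldots$, where $1+2C_0$ is the real root of $9t^3-15t^2+3t-1$. For $C>C_0$, PAM-II makes fewer mistakes than every fixed tuning of PA-II, by a power of $T$. For $C<C_0$ on ellipsoidal data, the order is reversed.

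PAM was designed to correct for elongated data, yet these conclusions hold for the uniform law on a ball. The reason is that the selected examples are elongated even when the data are not. By the proof of Lemma 7, $S_n$ grows like $n$, while $P_n$ grows only like $n^{1/(1+2C)}$. The matrix thus damps the steps that tilt the boundary and permits larger steps along the target direction.

### 4.2 PAM-II versus AROW

AROW uses one parameter both in its step size and in its matrix update, and the two effects cancel. No choice of $r$ changes its exponent. PAM-II keeps its matrix update fixed, so its parameter does change the exponent. For $C>1/2$, PAM-II beats every tuning of AROW by a power of $T$. For $1/4<C<1/2$ it loses by a power of $T$, and on ellipsoidal data it loses for every $C<1/2$.

## 5 Conclusion

We derived almost sure laws for the mistakes, updates and test error of PAM-II and AROW on separable streams without a margin. The exponents depend only on the aggressiveness parameter, and they decide the comparison among PA-II, PAM-II and AROW on these streams.

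The results are asymptotic in $T$ at fixed dimension, and do not say how soon the limiting behavior appears. For $C\le1/4$ and smooth data that are not ellipsoidal, we proved convergence of $M_T/T^\theta$ but not positivity of the limit. We have not treated unbounded instances, label noise, hard margin PAM, PAM-I or CW. The cancellation behind Lemma 5 relies on the squared hinge loss, so the last three algorithms need a different argument.

## References

[Athreya and Karlin, 1968] K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, 39, 1968.

[Bercu *et al.*, 2020] B. Bercu, A. Godichon, and B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM J. Control Optim.*, 58, 2020.

[Cesa-Bianchi *et al.*, 2005] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 34, 2005.

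[Crammer *et al.*, 2006] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7, 2006.

[Crammer *et al.*, 2009] K. Crammer, A. Kulesza, and M. Dredze. Adaptive regularization of weight vectors. In *Advances in Neural Information Processing Systems*, 2009.

[Dredze *et al.*, 2008] M. Dredze, K. Crammer, and F. Pereira. Confidence-weighted linear classification. In *Proc. ICML*, 2008.

[Haussler *et al.*, 1994] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[Janson, 2004] S. Janson. Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.*, 110, 2004.

[Mace and Coolen, 1998] C. W. H. Mace and A. C. C. Coolen. Statistical mechanical analysis of the dynamics of learning in perceptrons. *Statistics and Computing*, 8, 1998. arXiv:cond-mat/9705243.

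[Nguyen *et al.*, 2011] T. T. Nguyen, K. Chang, and S. C. Hui. Distribution-aware online classifiers. In *Proc. IJCAI*, 2011.

[Orabona *et al.*, 2015] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99, 2015. arXiv:1304.2994.

[Pemantle, 1990] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18, 1990.

[Robbins and Siegmund, 1971] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.
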